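\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title[Online Revenue Maximization by Averaging]{An Averaging Proof of the Regret Bound for Online Pricing with Unknown Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A seller posts prices to $T$ customers whose types are drawn i.i.d.\ from an unknown finite distribution and whose concave utilities are unknown. Shen (2022) bounds the regret of a dynamical learning algorithm for this market by $O(\sqrt{T\log T})$, using concavity of the profit, an exponentially convergent price search and two large deviation estimates. We ask i) how fast the search has to be, and ii) how much probability the proof needs. An error of $O(1/h)$ after $h$ tests turns out to be enough, and this rate is attainable whether or not the profit is concave. The proof then needs only the mean of a geometric variable and the variance of a binomial one. The same argument gives Shen's bound for one-time learning, and it improves the dynamical bound to the optimal order $\sqrt T$.
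\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A seller who posts prices learns about demand only at the prices it tries. In the market considered here, the seller buys $m$ products at fixed unit costs and resells them to customers of $n$ types. Each customer purchases the bundle she likes best, after which the seller sees the bundle and her type. The utilities and the frequencies of the types are both unknown. The main theorem of \citet[Theorem 5.1]{Shen} says that a seller who re-estimates the frequencies at geometrically spaced times, and searches for a new price each time, has regret $O(\sqrt{T\log T})$. This paper gives a short proof.

Earlier work on neighboring problems includes \citet{KL} on learning a demand curve over a grid of prices; \citet{JMT} on profit maximization from revealed preferences; \citet{CCP} on buyers with finitely many unknown valuations; and \citet{PLHP} on Stackelberg games with known payoffs and an unknown type distribution. Apart from Shen's paper, the closest result is that of \citet{BBCCM}, who obtain regret $\widetilde O(\sqrt T)$ in Stackelberg games with observed types and unknown payoffs. They also work in epochs and repeat a query until the wanted type appears, but their followers have finitely many actions and their analysis uses concentration bounds.

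Shen's proof first shows, by a binomial large deviation bound, that the search is likely to complete many price tests. We never estimate this number. The guaranteed error of a search decreases with time, so its final value is at most its time average, and the time average is linear in the durations of the tests. Their means therefore suffice. A variance computation replaces the second large deviation bound, and we compare profits directly instead of going through distances between prices.

Two defects of the original text affect how the theorem must be stated. First, the search step printed in Shen's pseudocode does not converge, and it uses the initial estimate of the frequencies in every period. Shen's proof and discussion concern an arbitrary exponentially convergent search, applied to the current estimate. We prove the theorem for all such searches and claim nothing about the misprinted step. Second, the concavity theorem that is meant to supply such a search \citep[Theorem 2.1]{Shen} is false. We therefore also give a search that needs no concavity, so the regret bound holds in every market that Shen's hypotheses allow.

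Section 2 isolates the property of the search that we use and explains these two points. Section 3 contains the averaging argument. Sections 4 and 5 apply it to the one-time and the dynamical algorithm, and Section 6, which the main proof does not use, gives a lower bound. The two schedules and the division into search error and estimation error are Shen's. Rounding prices down to a grid is a device from \citet{KL}, the variance bound for an empirical distribution is folklore, and bounding a final error by a cumulative one is familiar from bandit problems \citep{BMS}.

In sum, the contribution is the observation that these elementary tools carry the whole theorem, under weaker hypotheses and with no tail estimate.

\section{How Fast Must The Price Search Be}
Customer $t$ has type $X_t\in\{1,\dots,n\}$. The types are i.i.d.\ with unknown distribution $w$, and, as in \citet{Shen}, every $w_i$ is positive. Product $j$ costs the seller $c_j>0$, and the feasible prices form the box $B=\prod_{j=1}^m[c_j,c_j+1]$. Utilities are additive over products and strictly concave. At price $p_j$, type $i$ buys the quantity
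\[
k_{ij}(p_j)=\operatorname*{arg\,max}_{k\ge0}\ \{v_i(j,k)-p_jk\},
\]
which is assumed to exist. Adding the optimality inequalities at two prices gives $(p_j-p_j')(k_{ij}(p_j)-k_{ij}(p_j'))\le0$, so demand is nonincreasing. The profit from type $i$ therefore satisfies
\[
r_i(p):=\sum_{j=1}^m(p_j-c_j)k_{ij}(p_j)\in[0,K],
\qquad K:=\max_i\sum_{j=1}^mk_{ij}(c_j).
\]
For a distribution $u$ on the types, define the mean profit and the \emph{gap}
\[
r_u(p):=\sum_{i=1}^nu_ir_i(p),\qquad
\Delta_u(p):=\sup_{B}r_u-r_u(p)\in[0,K].
\]

To \emph{test} a price vector $p$ is to post it until each of the $n$ types has arrived. A test reveals every $k_{ij}(p_j)$ exactly. A \emph{search} takes a distribution $u$, performs tests one after another, and keeps a \emph{candidate} price that it may revise after each test. It may use anything observed earlier, such as a previous candidate.

\begin{definition}\label{def:search}
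Let $\epsilon_1\ge\epsilon_2\ge\cdots\ge0$. A search has \emph{rate} $(\epsilon_h)$ if, for every $u$ and every $h\geq1$, its candidate $p$ after $h-1$ completed tests satisfies $\Delta_u(p)\le\epsilon_h$. It is \emph{admissible} if it has rate $\epsilon_h=C/h$ for some constant $C$. It is \emph{fast} if it has a summable rate and the price used in test $h$ also has gap at most $\epsilon_h$.
\end{definition}

An admissible search always exists. Test the margins
\[
p_j-c_j=\tfrac12,\ \tfrac14,\ \tfrac34,\ \tfrac18,\ \tfrac38,\ \tfrac58,\ \tfrac78,\ \dots
\]
on all products at once. For each product keep the margin that has contributed most to $r_u$ so far, starting from the margin $0$, which contributes nothing. Call this the \emph{dyadic scan}.

If $2^b\le h<2^{b+1}$, then after $h-1$ tests the scan has compared all multiples of $2^{-b}$ in $[0,1)$. Profit is additive over products, so the candidate is at least as good as every price vector with margins in this grid. Now round the margins of any $p\in B$ down to the grid. Each margin falls by at most $2^{-b}$ and no demand falls, so the profit falls by at most $K2^{-b}\le2K/h$. This proves the following.

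\begin{proposition}\label{prop:scan}
In every market as above, the dyadic scan is admissible with $C=2K$.
\end{proposition}

We close the section by comparing Definition \ref{def:search} with Shen's setting.

\subsection*{Exponentially Convergent Searches}
Shen assumes that $v''<-\eta<0$ at the quantities demanded. Demands are then $1/\eta$-Lipschitz, so $r_u$ is Lipschitz uniformly in $u$. Hence any search whose candidate is within $O(\rho^h)$ of a maximizer of $r_u$, with $\rho<1$, is admissible. It is fast if its test prices are equally close, as they are in a bisection. For concave profits, ternary search on each product is an example.

Shen's proof assumes convergence of this kind. The printed step \citep[Algorithm 2, line 9]{Shen} does not have it: each update moves the price by $|p_{j,h-1}|/2$, which is at least $c_j/2$ for feasible prices.

\subsection*{Non-Concave Profits}
Shen's other hypothesis, $v'''\le2$, does not make the profit concave. Take one type, one product, $c=0.1$ and $v(k)=4\sqrt{1+k}$. Then $v'''\le3/2$, the demand is $4/p^2-1$, and $v''=-p^3/8$ at this demand. Both hypotheses hold on $[0.1,1.1]$, yet the second derivative of the profit is $8(p-0.3)/p^4$, which is positive for $p>0.3$. Proposition \ref{prop:scan} applies to such markets as well.

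\section{Regret Of A Learned Price}
We measure performance as \citet{Shen} does.

\begin{definition}
The regret of a policy $\pi$ that posts $p(t)\in B$ to customer $t$ is
\[
R_T(\pi):=T\sup_Br_w-\E\sum_{t=1}^Tr_{X_t}(p(t))=\sum_{t=1}^T\E\,\Delta_w(p(t)).
\]
\end{definition}
The two expressions agree because $X_t$ is independent of $p(t)$. We call $\E\,\Delta_w(p(t))$ the \emph{cost} of customer $t$. It is at most $K$.

Both algorithms are built from one step. The seller computes the empirical distribution $\hat w$ of the first $\tau$ types, runs a search with input $\hat w$ during a \emph{window} consisting of the next $\ell$ customers, and adopts the final candidate $\bar p$.

Consider first the error in $\hat w$. For $p,p'\in B$ we have $|r_i(p')-r_i(p)|\le K$, so
\[
r_w(p')-r_w(p)\le r_{\hat w}(p')-r_{\hat w}(p)+K\|w-\hat w\|_1
\le\Delta_{\hat w}(p)+K\|w-\hat w\|_1 .
\]
Each $\hat w_i$ has mean $w_i$ and variance at most $w_i/\tau$. By Cauchy--Schwarz,
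\[
\E\|w-\hat w\|_1\le\sum_{i=1}^n\sqrt{w_i/\tau}\le\sqrt{n/\tau}.
\]
Taking the supremum over $p'$ and then expectations, we obtain, for any random price $p$,
\begin{equation}\label{eq:est}
\E\,\Delta_w(p)\le\E\,\Delta_{\hat w}(p)+K\sqrt{n/\tau}.
\end{equation}

Consider next the error of a search with rate $(\epsilon_h)$. Let $D_h$ be the number of customers that test $h$ would take if the search were never interrupted. Whenever a test starts, the types still to come are i.i.d., and the wait for type $i$ has mean $1/w_i$. Since $D_h$ is at most the sum of these $n$ waits,
\[
\E D_h\le W:=\sum_{i=1}^n\frac1{w_i}.
\]
Let $h(s)$ be the index of the test to which the $s$-th customer of the window belongs. Then $h(s)$ is nondecreasing, is at most $s$, and takes the value $h$ at most $D_h$ times. Therefore
\begin{equation}\label{eq:avg}
\ell\,\Delta_{\hat w}(\bar p)\ \le\ \ell\,\epsilon_{h(\ell)}\ \le\ \sum_{s=1}^{\ell}\epsilon_{h(s)}\ \le\ \sum_{h=1}^{\ell}D_h\epsilon_h .
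\end{equation}
For a fast search, $\sum_s\epsilon_{h(s)}$ also bounds the sum of the gaps $\Delta_{\hat w}$ of the prices posted in the window. Taking expectations in \eqref{eq:avg} and using \eqref{eq:est}, we have proved the estimate on which both regret bounds rest.

\begin{theorem}\label{thm:step}
Let the search have rate $(\epsilon_h)$, and put $A_\ell=\epsilon_1+\dots+\epsilon_\ell$. Then
\[
\E\,\Delta_w(\bar p)\le K\sqrt{\frac n\tau}+\frac{WA_\ell}{\ell}.
\]
If the search is fast, the customers in the window cost at most $\ell K\sqrt{n/\tau}+WA_\ell$ in total.
\end{theorem}

For an admissible search $A_\ell\le C(1+\log\ell)$, and for a fast one $A_\ell\le A_\infty<\infty$. As in \citet{Shen}, implied constants below may depend on the market and on the fixed parameters of the algorithm, but not on $T$. Every algorithm stops after customer $T$.

\section{One-Time Learning}
The first algorithm performs the step of Section 3 once.

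\begin{algorithm}[H]
\caption{One-time learning, after \citet{Shen}}\label{alg:one}
\begin{algorithmic}[1]
\State Input: the costs $c$, the horizon $T\geq2$ and a search.
\State Post $c$ to the first $\tau=\lceil T^{2/3}(\log T)^{1/3}\rceil$ customers and compute $\hat w$.
\State Run the search with input $\hat w$ on the next $\tau$ customers.
\State Post its final candidate to all remaining customers.
\end{algorithmic}
\end{algorithm}

With the dyadic scan the seller stores $O(nm)$ numbers: the type counts, the demands seen in the current test, and the best margin and profit for each product. The following is Theorem 4.1 of \citet{Shen}.

\begin{theorem}
For every admissible search, the policy $\pi_1$ of Algorithm \ref{alg:one} satisfies $R_T(\pi_1)=O(T^{2/3}(\log T)^{1/3})$.
\end{theorem}

\begin{proof}
Charge $K$ to each of the first $2\tau$ customers, and apply Theorem \ref{thm:step} with $\ell=\tau$ to the others:
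\[
R_T(\pi_1)\le2K\tau+TK\sqrt{\frac n\tau}+\frac{TCW(1+\log\tau)}{\tau}=O(\tau).\qedhere
\]
\end{proof}

\section{Dynamical Learning}
The second algorithm repeats the step at the times $\tau_q=\lfloor LS^q\rfloor$, where the integer $L\ge1$ and the ratio $S>1$ are fixed. \emph{Period} $q$ consists of the customers $\tau_q<t\le\tau_{q+1}$.

\begin{algorithm}[H]
\caption{Dynamical learning, after \citet{Shen}}\label{alg:dyn}
\begin{algorithmic}[1]
\State Input: $c$, $T$, $S$, $L$, positive integers $\ell_0,\ell_1,\dots$ and a search.
\State Post $c$ to the first $L$ customers.
\For{$q=0,1,2,\dots$ with $\tau_q<T$}
\State Compute the empirical distribution $\hat w$ of the first $\tau_q$ types.
\State Search with input $\hat w$ for $\ell_q$ customers, or until the period ends.
\State Post the final candidate for the rest of the period.
\EndFor
\end{algorithmic}
\end{algorithm}

With the dyadic scan the memory is again $O(nm)$ and the running time is $O(T)$, as in the original. Shen uses windows of order $\sqrt{\tau_q\log\tau_q}$ in the proof and of length $\sqrt{T\log T}$ in the pseudocode. Part (i) of the main theorem covers the first choice, and part (ii) includes the second.

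\begin{theorem}\label{thm:main}
Let $\pi_2$ be the policy of Algorithm \ref{alg:dyn}.
\begin{enumerate}
\item[(i)] If the search is admissible and $\ell_q=\Theta(\sqrt{\tau_q\log\tau_q})$ as $q\to\infty$, then
\[
R_T(\pi_2)=O(\sqrt{T\log T}).
\]
In particular, with the dyadic scan this holds in every market.
\item[(ii)] If the search is fast and $\ell_q\ge\sqrt{\tau_q}$ in every period, then $R_T(\pi_2)=O(\sqrt T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Any fixed number of initial customers costs $O(1)$, so consider a period with $\tau=\tau_q$ large, and write $\ell=\ell_q$. The period has at most $2S\tau$ customers.

In case (i), charge $K$ to each customer in the window and apply Theorem \ref{thm:step} to the others. The period costs at most
\[
K\ell+2S\tau\left(K\sqrt{\frac n\tau}+\frac{CW(1+\log\ell)}{\ell}\right)=O(\sqrt{\tau\log\tau}).
\]
In case (ii), apply Theorem \ref{thm:step} to the window too, with its actual length if it is cut short. The period costs at most
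\[
WA_\infty+2S\tau\left(K\sqrt{\frac n\tau}+\frac{WA_\infty}{\ell}\right)=O(\sqrt\tau).
\]
Both claims follow, since $\log\tau_q\le\log T$ and $\sum_{q:\,\tau_q<T}\sqrt{\tau_q}\le\sqrt T/(1-S^{-1/2})$.
\end{proof}

A small change to the algorithm removes the logarithm for every admissible search. Close the window after $N=\lceil\sqrt\tau\rceil$ tests instead of after a fixed number of customers. Its expected length is at most $WN$, and the resulting candidate has $\Delta_{\hat w}(\bar p)\le C/N$. By \eqref{eq:est}, the period costs at most
\[
KWN+2S\tau\left(K\sqrt{\frac n\tau}+\frac CN\right)=O(\sqrt\tau).
\]
With the dyadic scan, this gives regret $O(\sqrt T)$ in every market.

\section{A Matching Lower Bound}
An example with one product and two types shows that the order $\sqrt T$ cannot be improved in the worst case, even if the utilities are known and the profits are concave. The argument is Le Cam's two-point method \citep[Chapter 2]{Tsy}.

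Let $c=1$, write $x=p-1\in[0,1]$, and put
\[
\phi(x)=1-\max(1-2x,0)^3,\qquad
g(x)=\begin{cases}6-12x+8x^2,&x\le\frac12,\\ 1/x,&x\ge\frac12.\end{cases}
\]
Then $\phi(x)=xg(x)$ is concave, is at most $1$, and equals $1$ on $[\frac12,1]$. The function $g$ is $C^2$, with $g\ge1$ and $g'\le-1$. Give the types $+$ and $-$ the demands $a(g(x)\pm\frac12)$, where $a>0$. Their profits $a(\phi(x)\pm x/2)$ are concave.

These demands come from utilities that satisfy Shen's hypotheses. The inverse $f_\pm$ of $p\mapsto g(p-1)\pm\frac12$ is a positive $C^2$ function with negative derivative on a compact subinterval of $(0,\infty)$. Extend it to $[0,\infty)$ with the same properties and a bounded second derivative, and let $v_\pm(k)=\int_0^kf_\pm(y/a)\,dy$. This utility has the required demand, and $v_\pm''$ is negative and bounded away from zero at the quantities demanded. Finally, fix $a$ so large that $v_\pm'''(k)=a^{-2}f_\pm''(k/a)\le2$ for all $k$.

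Let $\delta=1/(4\sqrt T)$, and consider the two populations in which type $+$ has probability $\frac12\pm\delta$. Their mean profits are $a(\phi(x)\pm\delta x)$. Comparing $x$ with the margins $1$ and $\frac12$ respectively, we see that their gaps $\Delta_\pm\geq0$ satisfy
\[
\Delta_+(x)+\Delta_-(x)\ge a\delta(1-x)+a\delta\left(x-\tfrac12\right)=\frac{a\delta}2 .
\]
Let $P_\pm$ be the two laws of the type sequence $\omega\in\{+,-\}^T$. Once its internal randomness is fixed, a policy posts the same prices on $\omega$ in both populations. Its two regrets therefore satisfy
\[
R_T^++R_T^-\ge\frac{a\delta T}{2}\sum_\omega\min\{P_+(\omega),P_-(\omega)\}.
\]
By Cauchy--Schwarz and $\sum_\omega\max\{P_+(\omega),P_-(\omega)\}\le2$, the last sum is at least
\[
\frac12\Big(\sum_\omega\sqrt{P_+(\omega)P_-(\omega)}\Big)^2=\frac12(1-4\delta^2)^T\ge\frac38 .
\]
Hence $R_T^++R_T^-\ge3a\sqrt T/64$, and we arrive at the following statement.

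\begin{theorem}
There are two utilities, satisfying Shen's hypotheses and having concave profits, and a constant $\gamma>0$ with the following property. For every $T$ and every policy $\pi$, some type distribution with both probabilities in $[\frac14,\frac34]$ gives
\[
R_T(\pi)\ge\gamma\sqrt T .
\]
\end{theorem}

On this family $W\le16/3$, so the $O(\sqrt T)$ bounds of Section 5 hold uniformly and match the lower bound. The hard distribution depends on $T$, so a smaller regret in a fixed market is not ruled out.

\begin{thebibliography}{99}

\bibitem[Bollini et~al.(2026)]{BBCCM}
Bollini, M., Bacchiocchi, F., Coutts, S., Castiglioni, M., and Marchesi, A. (2026). Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

\bibitem[Bubeck et~al.(2009)]{BMS}
Bubeck, S., Munos, R., and Stoltz, G. (2009). Pure exploration in multi-armed bandits problems. In \emph{Algorithmic Learning Theory}.

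\bibitem[Cesa-Bianchi et~al.(2018)]{CCP}
Cesa-Bianchi, N., Cesari, T., and Perchet, V. (2018). Dynamic pricing with finitely many unknown valuations. arXiv:1807.03288.

\bibitem[Ji et~al.(2017)]{JMT}
Ji, Z., Mehta, R., and Telgarsky, M. (2017). Social welfare and profit maximization from revealed preferences. arXiv:1711.02211.

\bibitem[Kleinberg and Leighton(2003)]{KL}
Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{44th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Personnat et~al.(2025)]{PLHP}
Personnat, G., Lin, T., Hossain, S., and Parkes, D.~C. (2025). Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387.

\bibitem[Shen(2022)]{Shen}
Shen, O. (2022). Online revenue maximization with unknown concave utilities. arXiv:2210.00391.

\bibitem[Tsybakov(2009)]{Tsy}
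Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
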